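\documentclass[10pt,letterpaper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\z}{\hat z}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Div}{\operatorname{Div}}

\begin{document}

\title[Tide Equations with Rough Depth]{Stochastic Tidal Dynamics with L\'evy Noise for a Class of Rough and Vanishing Depths: Well-posedness and Initial Value Control}
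\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the viscous tidal dynamics equation in a smooth bounded planar basin, with a bounded background flow and Lipschitz multiplicative L\'evy noise. Earlier results ask for a $C^1$ depth $h$ with a positive lower bound. We prove global existence, pathwise uniqueness and stability of very weak solutions for every bounded measurable $h>0$ such that $\rho^a/h\in L^q$ for some $a\ge0$, $q>1$ with $a+2/q<2$, where $\rho$ is the distance to the shore. For $h=\rho^2$ and a nonzero constant background flow there is no solution, and for discontinuous $h$ the solution can leave the energy class. Under the same hypotheses we show that the initial value control problem has an optimal control on the given probability space. The cost must be finite for some control, coercive, and weakly lower semicontinuous in the control; no norm compactness is needed.
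\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The shape of the sea bed governs the tides. The depth fixes the speed of the tidal wave, and bottom friction acts most strongly where the water is shallow. Real basins have shelf breaks and trenches, bathymetric data come as piecewise constant functions on a grid, and on a beach the depth tends to zero. It is therefore desirable to have a theory in which the depth is allowed to jump and to vanish.

We work with the model of Marchuk and Kagan \cite{MK}. Manna, Menaldi and Sritharan \cite{MMS} solved it with Gaussian noise by monotonicity. The closest work to ours is that of Agarwal, Manna and Mukherjee \cite{AMM}. Their Theorem 1.1 gives existence and uniqueness with multiplicative L\'evy noise. Their Theorem 1.2 gives an optimal initial value control in the weak (martingale) formulation, when the cost dominates an inf-compact function of the control. Later work treats deterministic control, including optimal initial data \cite{Mo1,Mo2}, averaging \cite{YSW}, and large and moderate deviations with jumps \cite{GS}. As far as we know, the well-posedness theory of this viscous model has always assumed
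\begin{equation}\label{old}
h\in C^1(\overline\Oc),\qquad \min h>0;
\end{equation}
see for instance \cite[(1.2)]{Mo1}. (For the inviscid model see \cite{CGK}.) In this paper we drop the first condition in \eqref{old} and replace the second by an integrability condition. In the control problem we dispense with both the compactness hypothesis and the change of probability space.

The paper is arranged as follows. Section \ref{model} describes the depths we allow and the idea of the proof. Section \ref{setting} collects the analytic tools and defines solutions. Section \ref{estimate} contains the a-priori estimates and the proof of well-posedness. Section \ref{control} deals with optimal control, and the Appendix with two counterexamples.

Let $\Oc\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, let $\rho(x)=\operatorname{dist}(x,\partial\Oc)$, and let $T>0$. On a given stochastic basis $(\Omega,\F,\F_t,\Pp)$ we consider
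\begin{align}
&du+\Big[-\alpha\Delta u+\beta u^\perp+\frac rh|u+w^0|(u+w^0)+g\nabla\z\Big]dt\notag\\
&\hspace{3cm}=f\,dt+\sigma(t,u)\,dW+\int_ZH(t,u(t-),z)\,\tilde N(dt,dz),\label{me1}\\
&d\z+\Div(hu)\,dt=0,\label{me2}\\
&u|_{\partial\Oc}=0,\qquad u(0)=u_0,\qquad \z(0)=\z_0.\label{me3}
\end{align}
We write $\LL^p=L^p(\Oc;\mathbb R^2)$ and $V=H^1_0(\Oc;\mathbb R^2)$. Solutions are strong in the probabilistic sense and very weak in the analytic sense (Definition \ref{sol}).

\begin{assumption}\label{depth}
The depth $h$ is measurable, $0<h\le\mu$, and $\|\rho^a/h\|_{L^q(\Oc)}\le\Gamma$, for some finite constants $\mu$, $\Gamma$, $a\ge0$ and $q>1$ with $a+2/q<2$.
\end{assumption}

The main result of Section \ref{estimate} is the next theorem. Assumption \ref{noise}, stated later, asks that $w^0$ be bounded, that $f$ be square integrable in $V'$, and that $\sigma,H$ satisfy the Lipschitz and growth conditions of \cite{AMM}.

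\begin{theorem}\label{thm1}
Let Assumptions \ref{depth} and \ref{noise} hold, and let $(u_0,\z_0)$ be $\F_0$-measurable with values in $\LL^2\times L^2(\Oc)$.
\begin{enumerate}
\item[(i)] Problem \eqref{me1}--\eqref{me3} has a pathwise unique solution in the sense of Definition \ref{sol}. Almost surely
\[
u\in L^\infty(0,T;\LL^2)\cap\bigcap_{p<\infty}L^2(0,T;\LL^p),\qquad \z\in C([0,T];H^1(\Oc)').
\]
\item[(ii)] Let $h_i\to h$ a.e., where the $h_i$ satisfy Assumption \ref{depth} with the same constants. Let $\F_0$-measurable data $(u^i_0,\z^i_0)$ converge a.s.\ to $(u_0,\z_0)$, weakly in $\LL^2\times L^2$. Then the solutions converge in probability in $L^2(0,T;\LL^p)\times C([0,T];H^1(\Oc)')$ for every $p<\infty$.
\item[(iii)] If $\inf h>0$ and the initial data are square integrable, then $u\in L^2(\Omega;L^\infty(0,T;\LL^2)\cap L^2(0,T;\LL^p))$ for every $p<\infty$. If $h$ is moreover Lipschitz, then $u\in L^2(\Omega;L^2(0,T;V))$ and $\z\in L^2(\Omega;C([0,T];L^2))$.
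\end{enumerate}
\end{theorem}

Under \eqref{old}, parts (i) and (iii) give back \cite[Theorem 1.1]{AMM}. The following proposition shows that the bound $a<2$ cannot be relaxed and that the larger solution class is necessary.

\begin{proposition}\label{sharp}
Let Assumption \ref{noise} hold.
\begin{enumerate}
\item[(i)] If $0<h\le C\rho^2$ and $w^0$ is a nonzero constant vector, then there is no solution in the sense of Definition \ref{sol}, whatever the initial data. Hence, for $h$ comparable to $\rho^a$ with $a\ge0$, the problem is solvable for every bounded $w^0$ if and only if $a<2$.
\item[(ii)] There is a depth of bounded variation with $1\le h\le3$ such that, a.s.\ on $\{u_0\neq0\}$, the solution does not belong to $L^2(0,T;V)\times C([0,T];L^2)$.
\end{enumerate}
\end{proposition}

By (ii), Theorem \ref{thm1} cannot be obtained by applying the variational theory of locally monotone equations \cite{BLZ,RSZ} in the energy space $V\times L^2$.

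In Section \ref{control} we replace $u_0$ by $u_0+U$. A \emph{control} $U$ is any $\F_0$-measurable $\LL^2$-valued random variable, and its cost is
\begin{equation}\label{cost}
\J(U)=\E\int_0^TL\big(t,u^U(t),\z^U(t),U\big)\,dt .
\end{equation}
Assumption \ref{asscost} asks that $L\ge0$ be coercive in $U$, and lower semicontinuous under norm convergence of the state and weak convergence of $U$. Convexity is not required, and $L$ may be random.

\begin{theorem}\label{thm2}
Let the hypotheses of Theorem \ref{thm1} and Assumption \ref{asscost} hold, and suppose that some control has finite cost. Then $\J$ attains its minimum at a control $U^*$ on the given stochastic basis. If $f,w^0,\sigma,H$ and $L$ are deterministic, then $U^*$ is also optimal among all weak controls.
\end{theorem}

The hypotheses on the cost are weaker than those of \cite[Theorem 1.2]{AMM}; see Remark \ref{compare}. Existence without compactness was known for the deterministic tidal system \cite{Mo1}, and for deterministic controls of stochastic reaction-diffusion equations \cite{SW}. Here the controls are random. When $\inf h=0$ we obtain bounds in probability but no moments, so the finiteness of an unbounded cost remains a hypothesis.

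\section{Tidal Dynamics: The Model with Rough Depth}\label{model}
In \eqref{me1}--\eqref{me3}, $u$ is the tidal flow, $\z$ is the elevation and $u^\perp=(-u_2,u_1)$. The constants $\alpha,r,g>0$ and $\beta\in\mathbb R$ are the viscosity, the friction factor, gravity and the Coriolis parameter. The background flow $w^0$ extends the prescribed boundary flow to the basin; in \cite[Section 2]{AMM} it is smooth. We put $\gamma=r/h$. Assumption \ref{depth} covers
\begin{itemize}
\item every measurable depth lying between two positive constants;
\item every bounded depth with $1/h\in L^q$ for some $q>1$, which may degenerate inside $\Oc$;
\item every bounded depth with $h\ge c\rho^a$ and $a<2$, such as a beach of constant slope.
\end{itemize}

The usual energy estimate needs $\nabla h$, whether one tests \eqref{me1} with $u$ or with $hu$. We avoid it by absorbing the elevation into the viscous term. Formally, let $R=g(-\alpha\Delta)^{-1}\nabla\Div$ and $y(t)=\int_0^tR(hu)\,ds$. Then \eqref{me2} gives
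\[
-\alpha\Delta u+g\nabla\z=-\alpha\Delta(u-y)+g\nabla\z_0 .
\]
So $u-y$ solves a heat equation, and $y$ solves an ordinary differential equation driven by an operator of order zero. This device is borrowed from compressible flow: it is a version of Hoff's effective viscous flux \cite{Ho} and of Haspot's effective velocity \cite{Ha}.

The remaining difficulty is that $y$ is neither bounded nor small where $\gamma$ is singular. We therefore split $u=v+n+y$. The bounded function $n$ is the response of the friction to $y+w^0$, and $v$ carries the noise and has finite energy. The bound for $n$ in terms of $\|y\|_{L^p}$ is superlinear for each fixed $p$. We let $p$ grow with the solution and use that the norm of $R$ on $L^p$ is $O(p)$. This is the idea of Yudovich \cite{Yu}, which Bresch and M\'etivier \cite{BM} applied to the lake equations with vanishing depth.

\section{Functional Setting}\label{setting}
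We write $\|\cdot\|_p$ for the norm of $L^p(\Oc)$ or $\LL^p$, $(\cdot,\cdot)$ for the integral pairing, $\|v\|_V=\|\nabla v\|_2$, and $L^s\LL^p$ for $L^s(0,T;\LL^p)$. A prime on an exponent denotes its conjugate. The Laplacian carries Dirichlet conditions, $S(t)=e^{\alpha t\Delta}$, and $(\lambda_1,\varphi_1)$ is the first eigenpair of $-\Delta$, with $\varphi_1$ comparable to $\rho$. Unless stated otherwise, $C$ depends only on $\Oc,T,\alpha,\beta,r,g$ and the constants in Assumptions \ref{depth} and \ref{noise}. We use Trudinger's inequality \cite[Section 7.8]{GT} in the form
\begin{equation}\label{trud}
\|v\|_p\le C\sqrt p\,\|v\|_V,\qquad 2\le p<\infty.
\end{equation}

Let $\X=L^\infty\LL^2\cap\bigcap_{p<\infty}L^2\LL^p$. A family of processes is \emph{bounded in probability in $\X$} if each of these norms is bounded in probability. By interpolation, for each $p<\infty$ there is $s>2$ such that two of these norms control the norm of $L^s\LL^p$. Vitali's theorem then gives the following fact.
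\begin{itemize}
\item[(V)] If a sequence is bounded in probability in $\X$, and tends to zero in probability in $L^1(\rho\,dx\,dt)$, then it tends to zero in probability in $L^2\LL^p$ for every $p<\infty$.
\end{itemize}

\subsection{Preliminaries on the Linear Operators}
Define $R$ on $\LL^2$ as the adjoint of the bounded operator $g\nabla\Div(-\alpha\Delta)^{-1}$. Thus
\begin{equation}\label{defR}
(RF,-\alpha\Delta\varphi)=g(F,\nabla\Div\varphi),\qquad\varphi\in H^2\cap V.
\end{equation}

\begin{lemma}\label{lemR}
The operator $R$ is bounded on $V$, and $\|RF\|_p\le Cp\|F\|_p$ for $2\le p<\infty$.
\end{lemma}
\begin{proof}
For $F\in V$ the right side of \eqref{defR} equals $-g(\Div F,\Div\varphi)$, which proves the first claim. By Krasovskii's estimates \cite{Kr}, the Green function satisfies $|D_x^2D^j_{x'}\mathcal G(x,x')|\le C|x-x'|^{-2-j}$ for $j=0,1$. Hence the $L^2$-bounded operator $D^2(-\Delta)^{-1}$ is of weak type $(1,1)$, by the Calder\'on--Zygmund theorem on $\Oc$ \cite[Chapter III]{CW}. By the Marcinkiewicz and Riesz--Thorin theorems its norm on $L^{p'}$ is at most $C/(p'-1)$ for $1<p'\le2$. Duality finishes the proof.
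\end{proof}

Fix $p_0<\infty$ so large that $1/\nu:=1/q+1/p_0$ satisfies $a/2+1/\nu<1$, and put $\ell=2p_0$.

\begin{lemma}\label{weights}
There is $q_1>1$ with $\|\rho\gamma\|_{q_1}\le C$. Moreover, for $0<t\le T$ and $v,\tilde v\in V$,
\begin{align}
\|S(t)(\gamma F)\|_\infty&\le Ct^{-a/2-1/\nu}\|F\|_{p_0},\label{heat}\\
\int_\Oc\gamma|F||v||\tilde v|\,dx&\le C\|F\|_{p_0}\|v\|_V\|\tilde v\|_V.\label{form}
\end{align}
\end{lemma}
\begin{proof}
Since $(a-1)q'<1$, we have $\rho^{1-a}\in L^s$ for some $s>q'$. H\"older's inequality gives the first claim. Next write $\gamma|F|=\rho^{-a}F_1$, so that $\|F_1\|_\nu\le C\|F\|_{p_0}$.

The kernel of $S(t)$ vanishes on $\partial\Oc$, and both it and its gradient obey Gaussian bounds \cite[Theorem IV.16.3]{LSU}. It is therefore at most
\[
C\min\{1,\rho(x')/\sqrt t\}\;t^{-1}e^{-c|x-x'|^2/t}.
\]
Multiply by $\rho(x')^{-a}$ and take the norm of $L^{\nu'}(dx')$. The region $\rho\ge\sqrt t$ contributes at most $Ct^{-a/2-1/\nu}$. Since $(a-1)\nu'<1$, the region $\rho<\sqrt t$ contributes at most $Ct^{-3/2}t^{(1-a)/2}t^{1/\nu'}$, which is the same power of $t$. This proves \eqref{heat}.

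For \eqref{form} it suffices, by the Cauchy--Schwarz inequality, to take $\tilde v=v$. Define $s<\infty$ by $1/\nu+a/2+(2-a)/s=1$. The integral is at most $\|F_1\|_\nu\|v/\rho\|_2^a\|v\|_s^{2-a}$, and the inequalities of Hardy and Sobolev apply.
\end{proof}

The semigroup $S$ extends to a strongly continuous contraction semigroup on $L^1_\rho:=L^1(\varphi_1dx)$, with $(S(t)F,\varphi_1)=e^{-\alpha\lambda_1t}(F,\varphi_1)$. For $t>0$ it maps $L^1_\rho$ into $L^\infty$. We need a vector form of Kato's inequality \cite{Ka}, in the very weak setting of \cite{BCMR}.

\begin{lemma}\label{kato}
Let $F\in L^1(0,T;L^1_\rho)$ be $\mathbb R^2$-valued. Let $d:[0,T]\to\LL^2$ be bounded and measurable, and suppose that $(d(t),\varphi)=\int_0^t[\alpha(d,\Delta\varphi)+(F,\varphi)]\,ds$ for all $t$ and all eigenfunctions $\varphi$ of $\Delta$ in $\LL^2$. Then for every $\theta\ge0$,
\begin{equation}\label{katoineq}
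(|d(t)|-\theta)^+\le\int_0^tS(t-s)\Big[\one_{\{|d|>\theta\}}F\cdot\frac d{|d|}\Big](s)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
The difference between $d(t)$ and $\int_0^tS(t-s)F\,ds$ annihilates all eigenfunctions. It is thus mapped to zero by every $S(s)$, $s>0$, and so it vanishes.

Let $\Theta$ be smooth and convex on $\mathbb R^2$, with bounded gradient and $\Theta(0)=0$. If $F\in C_c^\infty$, then $(\partial_t-\alpha\Delta)\Theta(d)\le\nabla\Theta(d)\cdot F$, and the maximum principle gives
\[
\Theta(d(t))\le\int_0^tS(t-s)[\nabla\Theta(d)\cdot F]\,ds .
\]
This extends to all $F$ by density and dominated convergence. Now take $\Theta(\xi)=\int_0^{|\xi|}\vartheta((s-\theta)/\varepsilon)\,ds$, where $\vartheta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The Nonlinear Operator}
For $1\le k\le\infty$ put
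\[
c_k(s)=\frac s{1+s/k},\qquad b_k(\xi)=c_k(|\xi|)\,\xi,\qquad B_k(\xi)=(\gamma\wedge k)\,b_k(\xi).
\]
The friction in \eqref{me1} is $B_\infty(u+w^0)$. For $k<\infty$, $B_k$ is globally Lipschitz. The function $c_k$ increases and $c_k(s)/s$ does not increase. Each $b_k$ is monotone, being the gradient of a convex function. Also $b_k(\xi)=k^2b_1(\xi/k)$ for finite $k$, and $Db_1$ is Lipschitz with $Db_1(0)=0$. Consequently, uniformly in $k$ and in $0<\delta\le1$,
\begin{gather}
|b_k(\xi)-b_k(\tilde\xi)|\le C(|\xi|+|\tilde\xi|)|\xi-\tilde\xi|,\qquad |b_k(\xi)-b_\infty(\xi)|\le k^{-\delta}|\xi|^{2+\delta},\label{b1}\\
|b_k(v+\xi)-b_k(\xi)-b_k(v+\tilde\xi)+b_k(\tilde\xi)|\le C|v||\xi-\tilde\xi|.\label{b2}
\end{gather}

\subsection{Stochastic Tide Model}
The basis satisfies the usual conditions. It carries an $(\F_t)$-Wiener process $W$ with covariance $Q$, and an $(\F_t)$-Poisson random measure $N$ with $\sigma$-finite intensity $\lambda(dz)dt$ and compensated measure $\tilde N$. We denote by $L_Q$ the Hilbert--Schmidt operators from $Q^{1/2}\LL^2$ to $\LL^2$.

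\begin{assumption}\label{noise}
The processes $f\in L^2(\Omega\times(0,T);V')$ and $w^0$ are progressively measurable, and $|w^0|\le K_0$. The coefficients $\sigma$ and $H$ are predictable in $(t,\omega)$ and jointly measurable, and for all $u,v\in\LL^2$,
\begin{gather*}
\|\sigma(t,u)\|_{L_Q}^2+\int_Z\|H(t,u,z)\|_2^2\,\lambda(dz)\le K_0(1+\|u\|_2^2),\\
\|\sigma(t,u)-\sigma(t,v)\|_{L_Q}^2+\int_Z\|H(t,u,z)-H(t,v,z)\|_2^2\,\lambda(dz)\le K_0\|u-v\|_2^2 .
\end{gather*}
\end{assumption}

Let $M(u)$ be the sum of the two stochastic integrals in \eqref{me1}. It is a locally square integrable $\LL^2$-valued martingale.

\begin{definition}\label{sol}
Let $h>0$ be bounded and measurable. A \emph{solution} is a pair $(u,\z)$ with the following properties. The process $u$ is adapted and weakly c\`adl\`ag in $\LL^2$. Almost surely $u\in\X$ and $\rho\gamma|u+w^0|^2\in L^1((0,T)\times\Oc)$. The elevation is given by
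\begin{equation}\label{weakz}
\langle\z(t),\chi\rangle=(\z_0,\chi)+\int_0^t(hu,\nabla\chi)\,ds,\qquad\chi\in H^1(\Oc).
\end{equation}
Finally, for each $\varphi\in C^\infty(\overline\Oc;\mathbb R^2)$ vanishing on $\partial\Oc$, a.s.\ for all $t$,
\begin{align}
(u(t),\varphi)&+\int_0^t\big[-\alpha(u,\Delta\varphi)+(\beta u^\perp+B_\infty(u+w^0),\varphi)-g\langle\z,\Div\varphi\rangle\big]ds\notag\\
&=(u_0,\varphi)+\int_0^t\langle f,\varphi\rangle\,ds+(M(u)(t),\varphi).\label{weaku}
\end{align}
A \emph{$k$-solution} is defined in the same way with $B_k$ in place of $B_\infty$.
\end{definition}

The integrability condition gives a meaning to the friction term. Under Assumption \ref{depth} it follows from $u\in\X$, by Lemma \ref{weights}. The Dirichlet condition is encoded in \eqref{weaku}, because $\nabla\varphi$ need not vanish on $\partial\Oc$. Under \eqref{old}, integration by parts shows that the solutions of \cite{AMM} are solutions in this sense.

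For a $k$-solution put
\begin{equation}\label{defy}
y(t)=\int_0^tR(hu)\,ds,\quad w=u-y,\quad\psi=y+w^0,\quad G(u)=f-g\nabla\z_0-\beta u^\perp-R(hu).
\end{equation}
By \eqref{defR} and \eqref{weakz}, equation \eqref{weaku} is equivalent to
\begin{equation}\label{eqw}
dw+[-\alpha\Delta w+B_k(w+\psi)]\,dt=G(u)\,dt+dM(u),\qquad w(0)=u_0,
\end{equation}
tested against the same functions $\varphi$. Since $y'=R(h(w+y))$, Lemma \ref{lemR} and Gronwall's lemma give a constant $C_0>0$ such that
\begin{equation}\label{ybound}
\|y(t)\|_p\le C_0p\int_0^te^{C_0p(t-s)}\|w(s)\|_p\,ds,\qquad2\le p<\infty .
\end{equation}

We recall the linear theory from \cite{GK,Gy}. Let $F,G$ be progressively measurable with paths in $L^2(0,T;V')$, and let $M$ be a locally square integrable c\`adl\`ag martingale in $\LL^2$ with $M(0)=0$. For each $\F_0$-measurable $v(0)\in\LL^2$, the equation
\begin{equation}\label{lin}
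dv+[-\alpha\Delta v+F]\,dt=G\,dt+dM
\end{equation}
has a unique adapted solution with paths in $D([0,T];\LL^2)\cap L^2(0,T;V)$, and
\[
d\|v\|_2^2+2\big(\alpha\|v\|_V^2+\langle F-G,v\rangle\big)dt=2(v(t-),dM)+d[M].
\]

\begin{lemma}\label{energy}
Let $\varpi>0$ be a deterministic nonincreasing $C^1$ function, and let $\tau\le T$ be a stopping time. Suppose that $\int_0^t\varpi\langle F,v\rangle ds\ge-c_0$ for $t\le\tau$, with a constant $c_0\ge0$. Then
\begin{align*}
&\E\Big[\sup_{t\le\tau}\varpi\|v\|_2^2+\int_0^\tau\big(\varpi\|v\|_V^2+|\varpi'|\|v\|_2^2\big)dt\Big]\\
&\qquad\le C\,\E\Big[c_0+\varpi(0)\|v(0)\|_2^2+\int_0^\tau\varpi\big(\|G\|_{V'}^2dt+d\langle M\rangle\big)\Big],
\end{align*}
where $C$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
Apply the product rule to $\varpi\|v\|_2^2$. By the Burkholder--Davis--Gundy inequality, the supremum of the martingale term has mean at most $\frac14\E\sup\varpi\|v\|_2^2+C\E\int\varpi\,d[M]$. Moreover $\E\int\varpi\,d[M]=\E\int\varpi\,d\langle M\rangle$. Young's inequality and localization complete the proof.
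\end{proof}

\begin{remark}\label{tilt}
Let $Y\ge0$ be finite and $\F_0$-measurable. Replacing $\Pp$ by the probability proportional to $e^{-Y}\Pp$ preserves Assumption \ref{noise}, the properties of $W$ and $N$, stochastic integrals, and convergence and boundedness in probability. Except when proving moment bounds, we may therefore assume that any given finite $\F_0$-measurable variable is square integrable.
\end{remark}

\section{A-priori Estimates and Existence Result}\label{estimate}
\subsection{The Bounded Part}
Let $k<\infty$ and let $\psi\in L^\infty\LL^p$ for all $p<\infty$. Write $[\psi]_{p,t}$ for the norm of $\psi$ in $L^\infty(0,t;\LL^p)$. Let $n=n_k[\psi]$ be the solution of the deterministic Lipschitz problem
\begin{equation}\label{eqn}
\partial_tn-\alpha\Delta n+B_k(n+\psi)=0,\qquad n(0)=0 .
\end{equation}
Since $B_k(n+\psi)\in L^\infty\LL^2$, the function $n$ is continuous in time with values in $H^{3/2}\cap V\subset C(\overline\Oc)$. It is adapted when $\psi$ is progressively measurable.

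\begin{lemma}\label{lemn}
Put $p_1=6q_1'$ and $\tilde n=n_k[\tilde\psi]$. With $C$ independent of $k$, of $\theta>0$ and of $p\ge\ell$,
\begin{align}
\|n(t)\|_\infty&\le\theta+C\theta^2\big([\psi]_{p,t}/\theta\big)^{p/p_0},\label{n1}\\
\int_0^t\|n\|_2^6\,ds&\le C\int_0^t\|\psi\|_{p_1}^6\,ds,\label{n2}\\
\|n(t)-\tilde n(t)\|_\infty&\le C\big(1+[\psi]_{\ell,t}+[\tilde\psi]_{\ell,t}\big)^2[\psi-\tilde\psi]_{\ell,t}.\label{n3}
\end{align}
\end{lemma}
\begin{proof}
Where $n\ne0$, the properties of $c_k$ give
\begin{align}
b_k(n+\psi)\cdot\frac n{|n|}&\ge c_k(|n+\psi|)(|n|-|\psi|)\notag\\
&\ge\tfrac14c_k(|n|)|n|\one_{\{|n|\ge2|\psi|\}}-2c_k(|\psi|)|\psi|\one_{\{|n|<|\psi|\}}.\label{sign}
\end{align}
So for $d=n$ the bracket in \eqref{katoineq} is at most $2\gamma|\psi|^2\one_{\{|\psi|>\theta\}}$. For $p\ge2p_0$,
\[
\big\||\psi|^2\one_{\{|\psi|>\theta\}}\big\|_{p_0}\le\theta^2(\|\psi\|_p/\theta)^{p/p_0}.
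\]
The singularity in \eqref{heat} is integrable, and \eqref{n1} follows.

Let $dm=\varphi_1(\gamma\wedge k)\,dx\,ds$ on $(0,t)\times\Oc$. Integrating \eqref{katoineq} against $\varphi_1$ and keeping both terms of \eqref{sign}, we obtain
\[
\int_{\{|n|>\theta,\ |n|\ge2|\psi|\}}c_k(|n|)|n|\,dm\le C\int_{\{|\psi|>\theta\}}c_k(|\psi|)|\psi|\,dm .
\]
On the left $c_k(|n|)\ge c_k(\theta)$, and on the right $c_k(|\psi|)\le c_k(\theta)|\psi|/\theta$. Cancel $c_k(\theta)$, multiply by $\theta^4$ and integrate over $\theta>0$. Adding the region $|n|<2|\psi|$, we get
\[
\int|n|^6dm\le C\int|\psi|^6dm\le C\|\rho\gamma\|_{q_1}\int_0^t\|\psi\|_{p_1}^6ds .
\]
Now $\gamma\wedge k\ge\min\{1,r/\mu\}$ and $\|n\|_2^6\le(\int_\Oc\rho^{-1/2})^2\int_\Oc\rho|n|^6$. This proves \eqref{n2}.

Finally apply Lemma \ref{kato} to $d=n-\tilde n$ with $\theta=0$. By monotonicity and \eqref{b1}, the bracket is at most
\[
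|B_k(\tilde n+\psi)-B_k(\tilde n+\tilde\psi)|\le C\gamma(|\tilde n|+|\psi|+|\tilde\psi|)|\psi-\tilde\psi| .
\]
Estimate \eqref{n1} with $p=\ell$ and $\theta=1$ gives $\|\tilde n(s)\|_\infty\le1+C[\tilde\psi]_{\ell,t}^2$ for $s\le t$. Hence \eqref{heat} yields \eqref{n3}.
\end{proof}

\subsection{Uniform Estimate}
\begin{proposition}\label{apriori}
Suppose that $\E\big[\|u_0\|_2^2+\|\z_0\|_2^2+\int_0^T\|f\|_{V'}^2dt\big]\le D$. For every $k<\infty$ there is a $k$-solution. These solutions are bounded in probability in $\X$, uniformly in $k$, in such data, and in all depths satisfying Assumption \ref{depth} with given constants.
\end{proposition}
\begin{proof}
In this proof constants may also depend on $D$.

\textbf{Step I: Construction and splitting.}
Given an iterate $u$, define $y$ by \eqref{defy} and solve the linear equation
\[
dw-\alpha\Delta w\,dt=[G(u)-B_k(u+w^0)]\,dt+dM(u),\qquad w(0)=u_0.
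\]
Take $w+y$ as the next iterate. All coefficients are Lipschitz on $\LL^2$, so by Lemma \ref{energy} the iteration converges in the norm $(\E\sup_t\|\cdot\|_2^2)^{1/2}$. In the limit $w\in L^2(0,T;V)$. The linear equation $y'=R(h(w+y))$ is uniquely solvable in each $\LL^p$, $2\le p<\infty$. Hence $u\in\X$ is a $k$-solution.

Put $n=n_k[\psi]$ and $v=w-n$. Then
\begin{equation}\label{eqv}
dv+[-\alpha\Delta v+B_k(v+n+\psi)-B_k(n+\psi)]\,dt=G\,dt+dM,\qquad v(0)=u_0,
\end{equation}
with $G=G(u)$ and $M=M(u)$. By monotonicity, Lemma \ref{energy} applies with $c_0=0$. In particular $\E\int_0^T\|v\|_V^2dt<\infty$.

\textbf{Step II: A barrier.}
Let $\Lambda\ge1/T$ be large; no constant below depends on it. Put
\[
\eta(t)=\Lambda e^{\Lambda t},\qquad\Phi=e^\eta,\qquad\varepsilon_0=\frac1{4C_0T},\qquad p(t)=\varepsilon_0\eta(t).
\]
Then $\Phi'=\Lambda\eta\Phi$, and $p(t)\ge\ell$ for large $\Lambda$. For $s\le t$ and $\varsigma=\min\{\Lambda(t-s),1\}$ we have
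\[
\eta(t)-\eta(s)\ge\tfrac12\eta(t)\varsigma,\qquad C_0p(t)(t-s)\le\tfrac14\eta(t)\varsigma .
\]
Therefore, for $j=1,2$ and large $\Lambda$,
\begin{equation}\label{kernel}
\int_0^t\big(e^{C_0p(t)(t-s)}\Phi(s)\big)^jds\le\Phi(t)^j\Big(\frac4{\Lambda\eta(t)}+Te^{-\eta(t)/4}\Big)\le\frac{5\Phi(t)^j}{\Lambda\eta(t)} .
\end{equation}
Define
\[
\tau=T\wedge\inf\{t:\|n(t)\|_\infty\ge\Phi'(t)\},\qquad X^2=\int_0^\tau\Phi^{-2}\|v\|_V^2\,dt .
\]

\textbf{Step III: The energy up to $\tau$.}
Use \eqref{ybound} with the fixed exponent $p_1$, then \eqref{kernel} and $\eta\ge\Lambda$. For $t\le\tau$ this gives
\[
\|y(t)\|_{p_1}+\|\psi(t)\|_{p_1}\le C+C\int_0^t(\Phi'+\|v\|_V)\,ds\le C\Phi(t)(1+X/\Lambda).
\]
Since \eqref{n2} holds for every $t$, it remains true with the decreasing weight $\Phi^{-6}$ in both integrals. By H\"older's inequality,
\[
\int_0^\tau\Phi^{-2}\big(\|n\|_2^2+\|y\|_2^2\big)dt\le C(1+X^2/\Lambda^2).
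\]
Apply Lemma \ref{energy} to \eqref{eqv} with $\varpi=\Phi^{-2}$, using
\[
\|G\|_{V'}^2+\frac{d\langle M\rangle}{dt}\le C\big(1+\|f\|_{V'}^2+\|\z_0\|_2^2+\|v\|_2^2+\|n\|_2^2+\|y\|_2^2\big).
\]
As $|\varpi'|\ge2\Lambda^2\varpi$, the terms containing $\|v\|_2^2$ and $X^2/\Lambda^2$ are absorbed on the left for large $\Lambda$. Thus
\begin{equation}\label{Xbound}
\E\Big[\sup_{t\le\tau}\Phi^{-2}\|v\|_2^2+X^2\Big]\le C_1 .
\end{equation}

\textbf{Step IV: The barrier is not reached.}
Work on the event $\{X^2\le\Lambda\}$. Fix $0<t\le\tau$ and take $p=p(t)$. The right side of \eqref{ybound} increases with time. Hence \eqref{trud} and \eqref{kernel} give
\begin{align*}
[\psi]_{p,t}&\le C+C\eta(t)\int_0^te^{C_0p\,(t-s)}\Big(\Lambda\eta(t)\Phi(s)+\sqrt{\eta(t)}\,\|v(s)\|_V\Big)ds\\
&\le C\eta(t)\Phi(t)\big(1+X/\sqrt\Lambda\big)\le C_2\eta(t)\Phi(t).
\end{align*}
In \eqref{n1} choose $\theta=e^{2p_0/\varepsilon_0}C_2\eta(t)\Phi(t)$. Then $([\psi]_{p,t}/\theta)^{p/p_0}\le\Phi(t)^{-2}$. Since $\eta\le\Phi$,
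\[
\|n(t)\|_\infty\le\theta+C\theta^2\Phi(t)^{-2}\le C_3\eta(t)\Phi(t).
\]
If $\Lambda>C_3$, this is strictly less than $\Phi'(t)$. By continuity, $\tau=T$ on our event.

By \eqref{Xbound}, with probability at least $1-C_1/\Lambda$ we therefore have
\[
\sup_{t\le T}\|n\|_\infty\le\Phi'(T),\qquad\sup_{t\le T}\|v\|_2^2+\int_0^T\|v\|_V^2dt\le\Lambda\Phi(T)^2 .
\]
Together with \eqref{ybound}, this bounds every norm of $u=v+n+y$ in $\X$.
\end{proof}

\subsection{Convergence of Approximate Solutions}
The next proposition yields existence, uniqueness and stability.

\begin{proposition}\label{cauchy}
Let $h_i$ and $(u_0^i,\z_0^i)$ be as in Theorem \ref{thm1}(ii). Let $k_i\in[1,\infty]$ tend to $\infty$, and let $u^i$ be a $k_i$-solution with these depths and data. If $(u^i)$ is bounded in probability in $\X$, then it is Cauchy in probability in $L^2\LL^p$ for every $p<\infty$.
\end{proposition}
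\begin{proof}
By Remark \ref{tilt} we may assume that $\sup_i(\|u_0^i\|_2+\|\z_0^i\|_2)$ is square integrable. No It\^o formula is available for $u^i$, so we compare it with the solution of a Lipschitz problem.

\textbf{Step I: Auxiliary processes.}
Define $y^i,w^i,\psi^i$ by \eqref{defy} with $h_i$ and $u^i$. Put $\gamma_i=r/h_i$ and $B^i=(\gamma_i\wedge k_i)b_{k_i}$. The symbol $B_k$ continues to refer to the limit depth $h$. Put
\[
G^i=f-g\nabla\z_0-\beta(u^i)^\perp-R(h_iu^i),\qquad M^i=M(u^i).
\]
Let $\zeta^i$ solve $\partial_t\zeta^i-\alpha\Delta\zeta^i=-g\nabla(\z_0^i-\z_0)$ with $\zeta^i(0)=u_0^i-u_0$. Almost surely $\zeta^i$ is bounded in $L^\infty\LL^2$ and tends weakly to zero in $L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin--Lions lemma, $\zeta^i\to0$ in every $L^2\LL^p$.

For $k<\infty$ let $n^{ik}=n_k[\psi^i]$. Let $v^{ik}$ solve the Lipschitz equation \eqref{eqv} with the given inputs $n^{ik},\psi^i,G^i,M^i$ and initial value $u_0$. Apply Lemma \ref{energy}, stopped when $\int_0^t\|u^i\|_2^2ds$ reaches a large level. It shows that $v^{ik}$ is bounded in probability in $L^\infty\LL^2\cap L^2(0,T;V)$, uniformly in $i$ and $k$. By \eqref{n1}, $n^{ik}$ is bounded in probability in the supremum norm. Hence
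\[
e^{ik}=w^i-n^{ik}-v^{ik}
\]
is bounded in probability in $\X$.

\textbf{Step II: The error $e^{ik}$ tends to zero.}
Put $d=e^{ik}-\zeta^i$ and $\xi=u^i+w^0$. The martingales cancel in the equation for $d$. So $d$ satisfies, path by path, the hypothesis of Lemma \ref{kato} with $F=B_k(\xi-\zeta^i-d)-B^i(\xi)$. By monotonicity, $F\cdot d\le|B_k(\xi-\zeta^i)-B^i(\xi)|\,|d|$. Therefore
\[
\sup_t\int_\Oc\rho|d|\,dx\le C\int_0^T\!\!\int_\Oc\rho\,|B_k(\xi-\zeta^i)-B^i(\xi)|\,dx\,dt .
\]
By \eqref{b1},
\begin{align}
|B_k(\xi-\zeta^i)-B^i(\xi)|\le{}&C\gamma(|\xi|+|\zeta^i|)|\zeta^i|+\gamma(k^{-\delta}+k_i^{-\delta})|\xi|^{2+\delta}\notag\\
&+|\gamma\wedge k-\gamma_i\wedge k_i|\,|\xi|^2 .\label{consist}
\end{align}
Fix $1<q_2<q_1$. As $i,k\to\infty$, the function $\rho(\gamma\wedge k-\gamma_i\wedge k_i)$ tends to zero a.e.\ and stays bounded in $L^{q_1}$. It thus tends to zero in $L^{q_2}$. Choose $\delta\in(0,1]$ so that the norms of $\X$ control that of $L^{2+\delta}\LL^{3q_2'}$. By H\"older's inequality, each term on the right of \eqref{consist} tends to zero in probability in $L^1(\rho\,dx\,dt)$. By (V), $e^{ik}\to0$ in probability in $L^2\LL^\ell$ as $i,k\to\infty$.

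\textbf{Step III: Comparison of two indices.}
Given $i$ and $j$, take $k=\min\{i,j\}$ and omit it from the superscripts. A bar denotes the difference between the objects with indices $i$ and $j$, so that $\bar u=\bar v+\bar n+\bar y+\bar e$. Put
\[
\mathcal A(t)=\int_0^t\big(\|u^i\|_\ell^2+\|u^j\|_\ell^2+\|v^j\|_V^2\big)ds,\qquad
\mathcal E(t)=\int_0^t\big(\|\bar e\|_\ell^2+\|(h_i-h_j)u^j\|_\ell^2\big)ds .
\]
Then $\mathcal A(T)$ is bounded in probability, and $\mathcal E(T)\to0$ in probability as $i,j\to\infty$. For $K,\varepsilon>0$ let
\[
\tau=T\wedge\inf\{t:\mathcal A(t)\ge K\text{ or }\mathcal E(t)\ge\varepsilon\},\qquad I(t)=\sqrt\varepsilon+\int_0^t\|\bar u\|_\ell\,ds .
\]
For $t\le\tau$, Lemma \ref{lemR} and \eqref{n3} give
\begin{equation}\label{diff1}
\|\bar y(t)\|_\ell+\|\bar n(t)\|_\infty\le C_KI(t).
\end{equation}
Thus $I'\le C\|\bar v\|_V+C_KI+\|\bar e\|_\ell$. By Gronwall's lemma, $I(t)\le C_K(\sqrt\varepsilon+\int_0^t\|\bar v\|_Vds)$. Let $\varpi=e^{-2\Lambda t}$ and $Y^2=\int_0^\tau\varpi\|\bar v\|_V^2dt$, which has finite mean by Lemma \ref{energy}. The Cauchy--Schwarz inequality gives
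\begin{equation}\label{diff2}
\varpi(t)I(t)^2\le C_K(\varepsilon+Y^2/\Lambda),\qquad t\le\tau .
\end{equation}

Write $\Psi^i=n^i+\psi^i$. The process $\bar v$ starts from zero and solves \eqref{lin} with martingale $\bar M$ and
\begin{align*}
F&=B_k(v^i+\Psi^i)-B_k(v^j+\Psi^i),\\
G&=\bar G-\big[B_k(v^j+\Psi^i)-B_k(\Psi^i)-B_k(v^j+\Psi^j)+B_k(\Psi^j)\big].
\end{align*}
Here $\langle F,\bar v\rangle\ge0$. By \eqref{b2}, \eqref{form} and \eqref{diff1}, the square bracket has norm at most $C_KI\|v^j\|_V$ in $V'$. Moreover
\[
\|\bar G\|_{V'}^2+\frac{d\langle\bar M\rangle}{dt}\le C\|\bar v\|_2^2+C_KI^2+C\mathcal E' .
\]
Lemma \ref{energy}, estimate \eqref{diff2} and the bound $\mathcal A(\tau)\le K$ now yield
\[
\E\Big[Y^2+2\Lambda\int_0^\tau\varpi\|\bar v\|_2^2dt\Big]\le C\,\E\int_0^\tau\varpi\|\bar v\|_2^2dt+C_K\Big(\varepsilon+\frac{\E Y^2}\Lambda\Big).
\]
Taking $\Lambda$ large in terms of $K$, we get $\E Y^2\le C_K\varepsilon$. By \eqref{diff1} and \eqref{diff2}, $\E\int_0^\tau\|\bar u\|_\ell^2dt\le C_K\varepsilon$. Hence for every $c>0$,
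\[
\Pp\big(\|\bar u\|_{L^2\LL^\ell}>c\big)\le\Pp(\mathcal A(T)\ge K)+\Pp(\mathcal E(T)\ge\varepsilon)+C_K\varepsilon/c^2 .
\]
Let $i,j\to\infty$, then $\varepsilon\to0$, and then $K\to\infty$. The other exponents $p$ follow from (V).
\end{proof}

\subsection{Existence Result}
\begin{proof}[Proof of Theorem \ref{thm1}]
In Steps I and II we use Remark \ref{tilt} to make the initial data bounded in $L^2(\Omega)$.

\textbf{Step I: Existence.}
Let $u^k$, $k\in\mathbb N$, be the $k$-solutions of Proposition \ref{apriori}. By Proposition \ref{cauchy} they converge in probability, in every $L^2\LL^p$, to a limit $u$. By lower semicontinuity of the norms, $u\in\X$, with the same bounds in probability.

The estimate \eqref{consist}, with $\xi=u+w^0$, with $u-u^k$ for $\zeta^i$ and with $B_\infty$ for $B^i$, shows that $B_k(u^k+w^0)\to B_\infty(u+w^0)$ in probability in $L^1(\rho\,dx\,dt)$. The martingales $M(u^k)$ are Cauchy in probability, uniformly in time. By \eqref{weaku}, so is $(u^k(\cdot),\varphi)$ for each test function $\varphi$.

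Pass to a subsequence along which this uniform convergence holds a.s.\ for all eigenfunctions $\varphi$. By Fatou's lemma, $\liminf_k\sup_t\|u^k(t)\|_2<\infty$ a.s. Hence the limits are the coordinates of a version of $u$ that is adapted, bounded and weakly c\`adl\`ag in $\LL^2$. For this version $M(u^k)\to M(u)$, and \eqref{weaku} holds.

\textbf{Step II: Uniqueness and stability.}
Given two solutions, apply Proposition \ref{cauchy} with $k_i=\infty$ to the sequence that alternates between them. They agree for a.e.\ $t$, and then for all $t$ by \eqref{weaku}. This proves (i).

In (ii), the solutions $u^i$ are bounded in probability in $\X$ by Step I. Apply Proposition \ref{cauchy} to $u^1,u,u^2,u,\dots$ to get $u^i\to u$. The convergence of $\z^i$ follows from \eqref{weakz} and the compactness of $L^2\subset H^1(\Oc)'$.

\textbf{Step III: Moments and regularity.}
Let $\inf h>0$; constants may now depend on $h$. We have $\X\subset L^4\LL^3$ and $\LL^{3/2}\subset V'$, so $F=B_\infty(w+\psi)$ has paths in $L^2(0,T;V')$. The process $w$ has the same Fourier coefficients as the variational solution of \eqref{lin} with this $F$ and with $G(u)$, $M(u)$, $u_0$. The two therefore coincide.

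By Young's inequality, $\langle F,w\rangle\ge c\|w\|_3^3-C\|y\|_3^3-C$ with $c>0$. Let $\varpi=e^{-\Lambda t}$. By \eqref{ybound} and Young's convolution inequality,
\[
\int_0^t\varpi\|y\|_p^p\,ds\le C\Lambda^{-p}\int_0^t\varpi\|w\|_p^p\,ds,\qquad p=2,3 .
\]
For large $\Lambda$, the case $p=3$ shows that Lemma \ref{energy} applies to $w$ with $c_0=C$. The case $p=2$ lets us absorb $\int\varpi\|u\|_2^2$ on the left, after stopping when $\int_0^t\|w\|_2^2ds$ reaches a large level. Removing the stopping time gives $w\in L^2(\Omega;L^\infty\LL^2\cap L^2(0,T;V))$. With \eqref{ybound}, this proves the first claim of (iii).

If $h$ is also Lipschitz, then $R(h\,\cdot)$ is bounded on $V$. Solving the equation for $y$ in $V$ gives
\begin{equation}\label{yV}
\|y(t)\|_V\le C\int_0^t\|w\|_V\,ds .
\end{equation}
Hence $u\in L^2(\Omega;L^2(0,T;V))$, and $\z(t)=\z_0-\int_0^t\Div(hu)\,ds$ has the stated regularity.
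\end{proof}

\begin{remark}
Every depth in Assumption \ref{depth} is an a.e.\ limit of smooth positive depths that satisfy the assumption with uniform constants: truncate from below and mollify. By Theorem \ref{thm1}(ii), our solution is the limit of the solutions of \cite{AMM} along every such approximation.
\end{remark}

\begin{remark}
As in \cite[Theorem 1.1]{AMM}, we treat $f$ as a datum. In the derivation of the model, $f$ contains $g\nabla\int_0^t\Div(hw^0)ds$, which need not lie in $V'$ when $h$ is rough. This term disappears if one keeps the full flux $h(u+w^0)$ in \eqref{weakz}, which describes a basin with no flux across the shore. Parts (i) and (ii) hold for that system too. One replaces $hu$ by $h(u+w^0)$ in \eqref{defy}. This adds a constant to $\|w\|_p$ in \eqref{ybound} and replaces $u^j$ by $u^j+w^0$ in $\mathcal E$, and the proofs are otherwise unchanged.
\end{remark}

\section{Stochastic Optimal Control}\label{control}
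\subsection{Preliminaries}
Let the state space be $\mathbb S=\LL^p\times H^1(\Oc)'$ for some $2\le p<\infty$. If $h$ is Lipschitz and $\inf h>0$, we also allow $\mathbb S=V\times L^2(\Oc)$.

\begin{assumption}\label{asscost}
The function $L:\Omega\times[0,T]\times\mathbb S\times\LL^2\to[0,\infty]$ is measurable, and for every $(\omega,t)$:
\begin{enumerate}
\item[(i)] $L(t,u,\z,U)\le\liminf_iL(t,u_i,\z_i,U_i)$ whenever $(u_i,\z_i)\to(u,\z)$ in $\mathbb S$ and $U_i\rightharpoonup U$ in $\LL^2$;
\item[(ii)] $L(t,u,\z,U)\ge\kappa(\|U\|_2)$, where $\kappa:[0,\infty)\to[0,\infty]$ is a fixed nondecreasing function that tends to $\infty$ at infinity.
\end{enumerate}
\end{assumption}

\begin{remark}\label{compare}
In \cite{AMM} the running cost is lower semicontinuous for the weak topology of $V$ and the norm topologies of $L^2$ and $\LL^2$. It also dominates a function of $U$ with compact sublevel sets. Such a cost satisfies (ii). It satisfies (i) as well, because a weakly convergent sequence of controls with bounded running cost lies in a compact set, and so converges in norm. Conversely, $\|u\|_V^2+\|\z\|_2^2+\|U\|_2^2$ satisfies Assumption \ref{asscost} but dominates no function of $U$ with norm-compact sublevel sets. Since $L$ may be infinite, weakly closed constraints on $U$ are included.
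\end{remark}

When the coefficients are deterministic, a \emph{weak control} consists of a stochastic basis carrying noises with the same $Q$ and $\lambda$, initial data with the same law as $(u_0,\z_0)$, and a control on that basis. Its cost is given by \eqref{cost}.

\begin{lemma}\label{cont}
Let $U_i$ and $U$ be controls with $U_i\rightharpoonup U$ a.s. Along a subsequence, the corresponding states converge in $\mathbb S$ for a.e.\ $(\omega,t)$. Consequently $\J(U)\le\liminf_i\J(U_i)$.
\end{lemma}
\begin{proof}
For the first choice of $\mathbb S$ the convergence is Theorem \ref{thm1}(ii). For the second, let a bar denote the difference of the two solutions, and put $\zeta^i(t)=S(t)(U_i-U)$. The solutions are bounded in probability in $\X$, so $\bar u\to0$ in probability in $L^4\LL^3$. By \eqref{b1}, the difference of the friction terms tends to zero in probability in $L^2(0,T;V')$. The same holds for $\bar G$, and $\langle\bar M\rangle_T\to0$ in probability.

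Lemma \ref{energy} and a stopping argument give $\bar w-\zeta^i\to0$ in probability in $L^2(0,T;V)$. For $t>0$ the operator $S(t):\LL^2\to V$ is compact with norm at most $Ct^{-1/2}$. Hence $\zeta^i\to0$ in $L^1(0,T;V)$ a.s. By \eqref{yV}, applied to the differences, the states converge in probability in $L^1(0,T;V)\times C([0,T];L^2)$.

For the last claim, start from a subsequence realizing the lower limit. Then use Assumption \ref{asscost}(i) and Fatou's lemma.
\end{proof}

A weak limit in $L^2(\Omega;\LL^2)$ averages over $\omega$, so Lemma \ref{cont} does not apply to it. We use instead the measurable subsequences of Kabanov and Stricker \cite{KS}.

\begin{lemma}\label{subseq}
Let $U_i$ be controls with $\sup_i\|U_i\|_2<\infty$ a.s. There are $\F_0$-measurable integers $i_1<i_2<\cdots$ and a control $U$ such that $U_{i_j}\rightharpoonup U$ a.s.
\end{lemma}
\begin{proof}
Let $(\mathbf e_m)$ be an orthonormal basis of $\LL^2$, and put $i^0_j=j$. Given $(i^{m-1}_j)_j$, let $a_m=\liminf_j(U_{i^{m-1}_j},\mathbf e_m)$ and $i_0^m=0$. Let $i^m_j$ be the first term $i$ of that sequence with $i>i^m_{j-1}$ and $|(U_i,\mathbf e_m)-a_m|\le1/j$. All these variables are $\F_0$-measurable. Take $i_j=i^j_j$ and $U=\sum_ma_m\mathbf e_m$.
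\end{proof}

\subsection{Existence of Strong Optimal Control}
\begin{proof}[Proof of Theorem \ref{thm2}]
\textbf{Step I: A monotone minimizing sequence.}
For a control $U$ put
\[
c(U)=\E\Big[\int_0^TL(t,u^U,\z^U,U)\,dt\Bigm|\F_0\Big].
\]
Suppose that $U=\tilde U$ on $E\in\F_0$. Then $\one_Eu^U+\one_{E^c}u^{\tilde U}$ is a solution with control $\tilde U$. By uniqueness the two states agree on $E$, and so $c(U)=c(\tilde U)$ a.s.\ on $E$. We refer to this property as locality.

Take a minimizing sequence with $\J(U_1)<\infty$. Recursively replace $U_{i+1}$ by $U_i$ on $\{c(U_i)<c(U_{i+1})\}$. By locality the new sequence is still minimizing, and $c(U_i)$ is a.s.\ nonincreasing.

\textbf{Step II: Passage to the limit.}
We have $T\kappa(\|U_i\|_2)\le c(U_i)\le c(U_1)<\infty$, so $\sup_i\|U_i\|_2<\infty$ a.s. Lemma \ref{subseq} gives $U_{i_j}\rightharpoonup U^*$ a.s. On $\{i_j=i\}$ we have $i\ge j$, and hence $c(U_{i_j})=c(U_i)\le c(U_j)$. By Lemma \ref{cont},
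\[
\J(U^*)\le\liminf_j\J(U_{i_j})\le\lim_j\J(U_j)=\inf\J .
\]

\textbf{Step III: Weak controls.}
Let the coefficients be deterministic. For deterministic initial data $\mathbf x\in\LL^2\times L^2$, the solution $u$ was built from $(W,N)$ by Picard iteration and a limit in probability. It is thus independent of $\F_0$, and its law $\Pi_{\mathbf x}$ on $L^2\LL^2$ is the same on every basis. By Theorem \ref{thm1}(ii), $\mathbf x\mapsto\Pi_{\mathbf x}$ is weakly continuous.

For $\F_0$-measurable data $\mathbf x$, the conditional law of $u$ given $\F_0$ is $\Pi_{\mathbf x}$. This follows from locality when $\mathbf x$ takes finitely many values, and from Theorem \ref{thm1}(ii) in general. Also, $\z$ is a Borel function of $(u,\z_0)$. Hence there is a Borel function $\mathfrak j\ge0$, the same on every basis, with $c(U)=\mathfrak j(u_0,\z_0,U)$.

Consider any weak control. By the randomization lemma \cite[Lemma 3.22]{Kal}, the conditional law of the control given the initial data is the image of Lebesgue measure on $[0,1]$ under $s\mapsto\Upsilon(u_0,\z_0,s)$, for some Borel map $\Upsilon$. Its cost is therefore
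\[
\int_0^1\E\,\mathfrak j\big(u_0,\z_0,\Upsilon(u_0,\z_0,s)\big)\,ds=\int_0^1\J\big(\Upsilon(u_0,\z_0,s)\big)\,ds\ge\J(U^*).\qedhere
\]
\end{proof}

\appendix
\section{Two Counterexamples}
\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Suppose that a solution exists. Since $h\le C\rho^2$, Definition \ref{sol} gives $|u+w^0|^2/\rho\in L^1((0,T)\times\Oc)$ a.s. Let $\vartheta\in C_c^\infty(-1,1)$ equal $1$ near $0$. For small $\varepsilon$, the function $\varphi_\varepsilon=\rho\,\vartheta(\rho/\varepsilon)\,w^0$ is a test function supported in $\{\rho<\varepsilon\}$. It satisfies
\[
|\varphi_\varepsilon|\le C\rho,\qquad|\nabla\varphi_\varepsilon|\le C,\qquad|D^2\varphi_\varepsilon|\le C/\varepsilon .
\]
Insert it into \eqref{weaku} with $t=T$, and let $\varepsilon\to0$ along a sequence. We have $\varphi_\varepsilon\to0$ in $V$ and $|h\nabla\Div\varphi_\varepsilon|\le C\varepsilon$, and the friction term vanishes by dominated convergence. So every term except the viscous one tends to zero. Furthermore,
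\[
\int_0^T|(u+w^0,\Delta\varphi_\varepsilon)|\,dt\le\frac C\varepsilon\Big(\int_{\{\rho<\varepsilon\}}\rho\,dx\Big)^{1/2}\Big(\int_0^T\!\!\int_{\{\rho<\varepsilon\}}\frac{|u+w^0|^2}\rho\,dx\,dt\Big)^{1/2}\to0 .
\]
On the other hand, the divergence theorem gives $(w^0,\Delta\varphi_\varepsilon)=-|w^0|^2|\partial\Oc|$. Hence $\alpha T|w^0|^2|\partial\Oc|=0$, a contradiction. For $a<2$, a depth comparable to $\rho^a$ satisfies Assumption \ref{depth} with large $q$, so Theorem \ref{thm1} applies.

(ii) Let $m:\mathbb R\to[0,1]$ be increasing with a jump at every rational, and put $h(x)=1+m(x_1)+m(x_2)$. Consider a path with $u\in L^2(0,T;V)$ and $\z\in C([0,T];L^2)$. Fix $t$, and extend $I=\int_0^tu\,ds\in V$ by zero. Then $x_1\mapsto I(x_1,\cdot)$ is continuous in $L^2(\mathbb R)$.

For rational $c$ and $\chi\in C_c^\infty(\Oc)$, test \eqref{weakz} with $\chi(x)(1-|x_1-c|/\varepsilon)^+$. Since $\z(t)-\z_0\in L^2$, letting $\varepsilon\to0$ gives
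\[
\big(m(c-)-m(c+)\big)\int_{\mathbb R}I_1(c,x_2)\chi(c,x_2)\,dx_2=0 .
\]
Thus $I_1$ vanishes on a dense set of vertical lines, and so $I_1=0$. In the same way $I_2=0$. As $t$ is arbitrary, $u=0$ a.e., and weak right continuity gives $u_0=0$.
\end{proof}

\end{document}
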